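# A Randomized Õ(n^{ω+1} log(nκ)) Algorithm for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** – We give a randomized algorithm that solves a convex quadratic program in $n$ variables exactly, with probability at least $0.9$, in $\tilde O(n^{\omega+1}\log(n\kappa))$ operations on real numbers. Here $\omega$ is an exponent for matrix multiplication and $\kappa$ is a given upper bound on the circuit imbalance of the Kuhn-Tucker system. The count does not depend on the linear cost or on the right-hand side. For integer data we obtain $\tilde O(n^\omega\min\{L,nL_0\})$ operations, where $L$ is the size parameter of Monteiro and Adler and $L_0$ is the part of $L$ due to the matrices. The main step is a deterministic reduction to $O(n\log n)$ approximate problems of precision $O(\log(n\kappa))$. The earlier reductions for linear programs with $m$ equations use $O(mn)$ such problems.

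**Key Words** – Convex quadratic programming, Linear complementarity, Circuit imbalance, Tardos's framework, Polynomial-time algorithms.

## 1. Introduction

Monteiro and Adler [15] proved that the convex Quadratic Programming (QP) problem

$$(P)\qquad \min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$

with $n$ variables, $m$ independent equations and integer data, can be solved in $O(n^3L)$ arithmetic operations. Let $\Delta\ge1$ bound the absolute values of the subdeterminants of $\begin{pmatrix}Q&A^T\\A&0\end{pmatrix}$. Up to a constant factor, their parameter is

$$L=L_0+\log_2(1+\|b\|_\infty)+\log_2(1+\|c\|_\infty),\qquad L_0=\log_2\big((m+n+1)\Delta\big),$$

with the smallest such $\Delta$.

We replace this bound by $\tilde O(n^\omega\min\{L,nL_0\})$ for a randomized algorithm that is given $L_0$ and $L$. More generally, the data may be arbitrary real numbers. Given a bound $\kappa$ on the circuit imbalance defined in section 2, which depends only on $A$ and $Q$, the algorithm takes $\tilde O(n^{\omega+1}\log(n\kappa))$ operations. For integer matrices one may take $\kappa=\Delta$.

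We count exact arithmetic operations, comparisons, square roots and uniform random draws. The number $\omega>2$ is any exponent for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. The symbol $\tilde O$ hides powers of $\log n$ and $\log\log(10n\kappa)$.

Later work has improved bounds of the type $O(n^3L)$ in two ways, mostly for Linear Programming (LP). The first lowers the factor $n^3$. Cohen, Lee and Song [4] reached the matrix multiplication time then known, and van den Brand [1] did so deterministically. Lee, Song and Zhang [13] treated separable convex objectives, which include QP once $Q$ is factored. Jiang, Kyng and Zöcklein [12] recently obtained $n^{\omega+o(1)}$ operations per bit of accuracy for LP, whatever the exponent of matrix multiplication may be. For exact solutions, all these bounds grow with the size of $b$ and $c$.

The second way removes $b$ and $c$ from the bound. Tardos [17] reduced an LP problem to $O(mn)$ problems with small costs and right-hand sides. Granot and Skorin-Kapov [10] extended her approach to strictly convex QP, and Cui, Li and Miao [5] extended her theorem to separable convex QP. For real matrices, Vavasis and Ye [18] gave an interior point method with $O(n^{3.5}\log(n\kappa))$ iterations. Dadush, Huiberts, Natura and Végh [6] lowered this to $O(n^{2.5}\log n\log(n\kappa))$, in a form invariant under column scaling. The best operation count of this kind that we know is due to Dadush, Natura and Végh [7]. They make $O(mn)$ calls to an approximate LP solver, for a total of $\tilde O(mn^{\omega+1}\log(n\kappa))$ operations. Our bound removes the factor $m$, up to logarithms, and holds for all convex QP problems.

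A strongly polynomial LP algorithm was announced by OpenAI in 2026. Li, Tang and Fang [14] give an account of it and lower its exponent to 50. Our algorithm is not strongly polynomial, but its exponent is much smaller for matrices of moderate size. For example, if $A$ and $Q$ have integer entries bounded by a polynomial in $n$, it takes $\tilde O(n^{\omega+2})$ operations for all real $b$ and $c$. For LP with $m$ proportional to $n$, the bound of [7] gives $\tilde O(n^{\omega+3})$ in this case.

The algorithm keeps an upper bound on each variable, as in Chubanov's method [2]. It separates variables of different magnitudes into layers, as in [18], and it uses proximity arguments based on circuits, as in [7] and [17]. The new point concerns the order of the work. A solution may have about $n$ primal magnitudes and about $n$ dual magnitudes, and treating their combinations one at a time leads to a quadratic count. We treat many combinations at once, on disjoint sets of variables, and show that $O(n)$ iterations suffice.

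Section 2 collects the background. Section 3 states the algorithm. Section 4 proves its convergence and shows how to solve its subproblems. Section 5 applies it to $(P)$ and contains the main theorem. Section 6 closes with some remarks.

## 2. Theoretical Background

We write $\|\cdot\|$ for the maximum norm, dist for the corresponding distance, and $e$ for the vector of ones.

The coordinates of $w=(x,z)\in\mathbb R^{2k}$ form $k$ *pairs* $(x_i,z_i)$. The partner of an index $j$ is denoted by $\bar j$. Put $q(w)=x^Tz$. We call $w$ *complementary* if $w\ge0$ and $q(w)=0$. A subspace of $\mathbb R^{2k}$ is *monotone* if it has dimension $k$ and $q\ge0$ on it. A *solution* of an affine set is a complementary point of that set.

Assume that $Q$ is symmetric positive semidefinite and that $A$ has rank $m$. The set

$$\mathcal F=\{(x,z):Ax=b,\ z=c+Qx-A^Ty\text{ for some }y\}\tag{2.1}$$

is then a translate of a monotone subspace $\mathcal L$. The following fact is standard; see [15, section 2].

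**Proposition 2.1:** *A vector $x$ is optimal for $(P)$ if and only if $(x,z)$ is a solution of $\mathcal F$ for some $z$. If there is no such vector, $(P)$ is infeasible or unbounded.*

For a subspace $V\subseteq\mathbb R^N$ and disjoint index sets $D,C$, the subspace
$$V(D,C)=\{v_C:v\in V,\ v_D=0\}$$
is a *minor* of $V$. If $U$ consists of the remaining indices, then $V(D,C)^\perp=V^\perp(U,C)$.

**Proposition 2.2:** *Let $\mathcal L\subseteq\mathbb R^{2k}$ be monotone.*

*(a) Every translate of $\mathcal L$ has the form $\{(x,z):x-z=S(x+z)+h\}$ with $\|S\|_2\le1$.*

*(b) If $g\in\mathcal L$ and $q(g)=0$, then $\sum_jw_jg_{\bar j}=0$ for all $w\in\mathcal L$.*

*(c) If $V=\{x:(x,0)\in\mathcal L\}$, then $V^\perp=\{z:(x,z)\in\mathcal L\text{ for some }x\}$.*

*(d) If $C$ is a union of pairs and $D$ contains one index from each other pair, then $\mathcal L(D,C)$ is monotone.*

*(e) Some nonnegative vector of $\mathcal L$ has a positive entry in every pair.*

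**Proof:** On $\mathcal L$ we have $\|x-z\|_2\le\|x+z\|_2$. Hence $w\mapsto x+z$ is a bijection from $\mathcal L$ to $\mathbb R^k$, which gives (a).

For (b), note that $q(w+\tau g)=q(w)+\tau\sum_jw_jg_{\bar j}$ is nonnegative for every real $\tau$. Part (c) follows from (b) by counting dimensions.

In (d), $q\ge0$ on the minor. As in (a), its dimension is therefore at most its number of pairs. For the reverse inequality, remove one pair at a time, so that $D=\{j\}$. If $w_j=0$ throughout $\mathcal L$, only the deletion of coordinate $\bar j$ can lower the dimension. Otherwise (b) shows that the $\bar j$th unit vector is not in $\mathcal L$, and only the equation $w_j=0$ lowers it. In both cases the loss is at most one.

For (e), Tucker's theorem [16] gives nonnegative $w\in\mathcal L$ and $u\in\mathcal L^\perp$ with $w+u>0$. By (a), $\mathcal L^\perp=\{x+z=-S^T(x-z)\}$, so $q(u)\le0$. Thus $u$ has a zero in every pair, and $w$ is as required. □

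A *circuit* of $V$ is a nonzero vector of $V$ with minimal support. The *circuit imbalance* $\kappa(V)$ is the largest ratio $|g_i/g_j|$ of two nonzero entries of a circuit, with $\kappa(\{0\})=1$. A vector $g$ *conforms* to $v$ if $g_jv_j>0$ whenever $g_j\ne0$. The next facts can be found in [8].

**Proposition 2.3:** *Every $v\in V\subseteq\mathbb R^N$ is a sum of at most $N$ circuits that conform to $v$. Every circuit of a minor of $V$ is the restriction of a circuit of $V$, so taking minors does not increase the imbalance. Also $\kappa(V^\perp)=\kappa(V)=\kappa(V\times V^\perp)$.*

From now on a number $\kappa\ge\kappa(\mathcal L)$ is given, and

$$\gamma=10n\kappa,\qquad\Gamma=\gamma^6,\qquad\Omega=\gamma^{42}.$$

For LP we have $\kappa(\mathcal L)=\kappa(\ker A)$, the parameter used in [7]. In general, $\mathcal L$ is a coordinate projection of the kernel of

$$\begin{pmatrix}Q&-A^T&-I\\A&0&0\end{pmatrix}.\tag{2.2}$$

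For integer matrices, Cramer's rule and proposition 2.3 show that every circuit of a minor of $\mathcal L$ is proportional to an integer vector of norm at most $\Delta$. In particular $\kappa(\mathcal L)\le\Delta$.

Fix an order of the indices. Call $l$ *free* if, on $V$, the coordinate $v_l$ is not a linear combination of earlier coordinates. The free coordinates parametrize $V$:

$$v_j=\sum_{l\text{ free},\ l\le j}T_{jl}v_l.\tag{2.3}$$

The columns of $T$ are circuits of $V$. For each nonfree $j$, the coefficients of relation (2.3) form a circuit of $V^\perp$. The *basic point* of a translate of $V$ is its unique point whose free coordinates vanish.

The matrix $T$ and the basic point come from one reduced echelon form, at a cost of $O(N^\omega)$ operations [11]. If $C$ is a block of consecutive indices and $D$ consists of all earlier indices, the block of $T$ with rows and columns in $C$ is a basis of $V(D,C)$.

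**Proposition 2.4:** *Let $N\le2n$ and $\kappa(V)\le\kappa$, and let $\mathcal P$ be a translate of $V$.*

*(a) For $v\in V$ and any index set $D$, some $g\in V$ conforms to $v$ and satisfies $g_D=0$ and $\|v-g\|\le\frac\gamma5\|v_D\|$.*

*(b) The basic point $v^0$ of $\mathcal P$ satisfies $|v^0_j|\le\frac\gamma5\max_{l\le j}|v_l|$ for all $v\in\mathcal P$ and all $j$.*

*(c) If $0\le v\in\mathcal P$, then for some order the basic point is nonnegative and its support lies in that of $v$.*

**Proof:** For (a), write $v$ as a sum of at most $N$ conforming circuits and discard those whose support meets $D$. Each discarded circuit has norm at most $\kappa\|v_D\|$.

For (b), use $v_j^0=v_j-\sum_lT_{jl}v_l$ and $|T_{jl}|\le\kappa$.

For (c), take a vertex of the polyhedron of nonnegative points of $\mathcal P$ that vanish wherever $v$ does, and list its zero entries first. □

## 3. The Algorithm

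The algorithm applies to any translate $\mathcal F$ of a monotone subspace $\mathcal L\subseteq\mathbb R^{2n}$ with $\kappa(\mathcal L)\le\kappa$. Apart from linear algebra, it needs answers to problems of the following kind, where $|v|$ is taken entrywise.

**Core problem.** Given $0<\varepsilon\le\frac12$, a matrix $S$ with $\|S\|_2\le1-\varepsilon$ and a vector $h$ with $\|h\|_2\le1/\varepsilon$, find a point within Euclidean distance $\varepsilon$ of the unique solution of

$$v=S|v|+h.\tag{3.1}$$

This is a strictly monotone linear complementarity problem in the positive and negative parts of $v$. We call $\log(1/\varepsilon)$ its *precision*.

Core problems enter through a procedure $\mathrm{Select}(\mathcal L',w')$, constructed in lemma 4.2. Its input is a monotone subspace $\mathcal L'$, with at most $n$ pairs and imbalance at most $\kappa$, and a vector with $\|w'\|\le\Omega$. It selects one index from each pair, so that

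$$w\text{ complementary},\ \ \mathrm{dist}(w,w'+\mathcal L')\le1\quad\Longrightarrow\quad w_j\le\gamma^4\text{ for all selected }j.\tag{3.2}$$

The algorithm maintains bounds $\beta\in\mathbb R_+^{2n}$. A pair is *open* if both of its bounds are positive. To *lower* $\beta_j$ to $s$ means to replace it by $\min\{\beta_j,s\}$. We put $0/0=0$. If an input to Select or to a core problem is undefined or violates its norm bound, the algorithm stops with failure. We shall see that this does not happen when $\mathcal F$ has a solution.

**Algorithm 3.1:**

**Step 0)** Choose any $w\in\mathcal F$ and set $\beta_j=\gamma(1+\|w\|)$ for all $j$.

**Step 1)** If no pair is open, stop. Otherwise order the indices by nondecreasing $\beta_j$ and compute the basic point $w^0$ of $\mathcal F$. Call the points

$$\big(|w_j^0|/\Omega,\ \beta_{\bar j}\big)\quad\text{and}\quad\big(\beta_{\bar j},\ |w_j^0|/\Omega\big),\qquad j=1,\dots,2n,$$

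*obstacles*. They stay fixed during the iteration. With $(o_1,o_2)$ ranging over the obstacles, define

$$t=\max\min\{o_1,o_2\},\qquad f(\xi)=\max\{o_2:o_1>\xi\},$$

where the maximum of the empty set is $0$.

**Step 2)** Let $C$ be the union of the pairs in which both bounds exceed $t$. Form $D$ by taking from each other pair one index with bound at most $t$. Call

$$\mathrm{Select}\big(\mathcal L(D,C),\ w_C^0/(\gamma^2t)\big)$$

and lower the selected bounds to $\Gamma t$.

For the rest of the iteration, exchange names within pairs so that the selected variables and those in $D$ are the $z$-variables. Write $X_i$ and $Z_i$ for the current bounds on $x_i$ and $z_i$.

**Step 3)** Let $(\hat x,\hat z)$ be the basic point of $\mathcal F$ for an order that lists the $z$-variables first. Set

$$V=\{x:(x,0)\in\mathcal L\},\qquad\mathcal X=\hat x+V,\qquad\mathcal Z=\hat z+V^\perp.$$

List $\gamma^8t$ and all coordinates of the obstacles. Starting from $G=\{0\}$, repeatedly add the largest remaining positive number $g$ to $G$ and remove from the list all numbers in $(g/\Gamma,g]$. Let $[s]$ denote the smallest element of $G$ that is at least $s$.

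Set $\xi_1=[\gamma^8t]$. For $r=1,2,\dots$, set $\zeta_r=[f(\xi_r)]$. If $\zeta_r=0$, set $p=r$ and end the sequence. Otherwise let $\xi_{r+1}$ be the smallest $\xi\in G$ with $[f(\xi)]<\zeta_r$.

**Step 4)** For $s=\lfloor\log_2p\rfloor,\dots,1,0$, perform the following *stage*. Call $r\le p$ *active* if it is an odd multiple of $2^s$.

(i) For each active $r$, set $C_r=\{i:X_i>\xi_r,\ Z_i>\zeta_r\}$.

(ii) Order the pairs so that each $C_r$ is a consecutive block, all pairs before it have $X_i\le\xi_r$, and all pairs after it have $Z_i\le\zeta_r$. Let $D_r$ and $U_r$ be the sets of pairs before and after $C_r$. Compute the basic point $x^1$ of $\mathcal X$ in this order and the basic point $z^1$ of $\mathcal Z$ in the reverse order.

(iii) For each active $r$, put $V_r=V(D_r,C_r)$ and call

$$\mathrm{Select}\Big(V_r\times V_r^\perp,\ \big(x^1_{C_r}/(\gamma^2\xi_r),\ z^1_{C_r}/(\gamma^2\zeta_r)\big)\Big).$$

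If $x_i$ is selected, lower $X_i$ to $\Gamma\xi_r$. If $z_i$ is selected, lower $Z_i$ to $\Gamma\zeta_r$.

After the last stage, go to step 1.

Calls on empty sets are skipped. The exchange of names in step 2 does not affect monotonicity, complementarity or imbalance.

In step 3, every listed number $s$ satisfies $[s]\le\Gamma s$. The function $f$ is nonincreasing and vanishes at $\max G$. Hence the thresholds are well defined, $p\le4n+2$, and

$$\xi_{r+1}\ge\Gamma\xi_r,\qquad\zeta_r\ge\Gamma\zeta_{r+1}.\tag{3.3}$$

By construction, once $r$ has been active, every pair satisfies

$$X_i\le\Gamma\xi_r\quad\text{or}\quad Z_i\le\Gamma\zeta_r.\tag{3.4}$$

## 4. Convergence Results

We first construct Select. We then prove that the bounds stay valid and that all pairs are closed after $O(n)$ iterations. Until subsection 4.1, core problems are assumed to be answered correctly.

**Lemma 4.1:** *Let $\mathcal F'\subseteq\mathbb R^{2k}$ be a translate of a monotone subspace, and let $B\ge\delta>0$ be given. Suppose that a complementary point of norm at most $B$ lies within $\delta$ of $\mathcal F'$. Then a complementary point within $3k\delta$ of $\mathcal F'$ can be found with $O(k^\omega)$ operations and one core problem of dimension $k$ with $\varepsilon=\delta/(6kB)$.*

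**Proof:** Scale so that $\delta=1$. Represent $\mathcal F'$ as in proposition 2.2(a) and put $R(v)=v-S|v|-h$. Let $(x,z)$ be the assumed point and let $u=x-z$, so that $|u|=x+z$. Then
$$\|u\|_2\le\sqrt kB,\qquad\|R(u)\|_2\le4\sqrt k,\qquad\|h\|_2\le6\sqrt kB.$$

Let $\lambda=1/(2B)$. The equation $v=(S|v|+h)/(1+\lambda)$ is a core problem with the stated $\varepsilon$. Its solution $\bar v$ satisfies $R(\bar v)=-\lambda\bar v$. The contraction estimate gives $\|\bar v-u\|_2\le\|\lambda u+R(u)\|_2/\lambda$, and therefore

$$\|R(\bar v)\|_2\le2\lambda\|u\|_2+\|R(u)\|_2\le5\sqrt k.$$

The computed point $v$ thus has $\|R(v)\|_2\le6\sqrt k$. Return $(v^+,v^-)$. This point is complementary, and $(v^+-R(v)/2,\ v^-+R(v)/2)\in\mathcal F'$. □

**Lemma 4.2:** *On $k$ pairs, Select can be carried out with $O(k^\omega)$ operations and two core problems of dimension at most $3k$ and precision $O(\log\gamma)$. It can fail only if no $w$ satisfies the hypothesis of (3.2).*

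**Proof:** Let $w$ be any vector satisfying that hypothesis. The selection below does not depend on $w$.

*First part.* The set $w+\mathcal L'$ contains a point of norm at most $\Omega+1$. By proposition 2.4(b) and (c), it contains a complementary point of norm at most $\gamma\Omega$. That point is also within 1 of $w'+\mathcal L'$. Lemma 4.1 therefore gives a complementary $u$ within $3k$ of $w'+\mathcal L'$. Select all indices in

$$D=\{\bar j:u_j\ge\gamma^2\}.$$

We claim that $w_{\bar j}<\gamma^2$ for $\bar j\in D$. Put $\delta=4k\le0.4\gamma$ and choose $v\in\mathcal L'$ with $\|v-(w-u)\|\le\delta$. Proposition 2.4(a) gives $g\in\mathcal L'$ that conforms to $v$, vanishes wherever $|v_l|\le\delta$, and satisfies $\|g-v\|\le\gamma\delta/5$. In particular, $g$ conforms to $w-u$.

Since $w$ and $u$ are complementary, the two entries of $w-u$ in a pair cannot be both positive or both negative. Hence $g_lg_{\bar l}\le0$ for all $l$. If $u_j\ge\gamma^2$ and $w_{\bar j}\ge\gamma^2$, then $w_j=u_{\bar j}=0$, and so $g_j<0<g_{\bar j}$. This gives $q(g)<0$, a contradiction. The claim follows.

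Let $C$ be the union of the remaining $k'$ pairs. If $k'=0$ we are done. Otherwise let $\mathcal L''=\mathcal L'(D,C)$, which is monotone. We have $\|v_D\|\le\gamma^2+\delta$ and $\|u_C\|<\gamma^2$. By proposition 2.4(a), some $v'\in\mathcal L''$ satisfies

$$\|w_C-v'\|\le(1+\gamma/5)(\gamma^2+\delta)\le\gamma^3.$$

Apply that proposition again, to $v'$ and the indices with $|v'_l|\le\gamma^3$. At every other index both $v'_l$ and $w_l$ are positive. We obtain a complementary vector of $\mathcal L''$ within $\gamma^4$ of $w_C$. It remains to select, in each pair of $C$, an index at which all complementary vectors of $\mathcal L''$ vanish.

*Second part.* Decompose the vector of proposition 2.2(e) for $\mathcal L''$ into nonnegative circuits. Rescale each so that its smallest positive entry is 1, and add them. This shows that

$$\mathcal P=\{(x,z,x+z-e):(x,z)\in\mathcal L''\}$$

has a nonnegative point of norm at most $\gamma$. Let $W$ be the direction space of $\mathcal P$. That point, paired with the zero vector, is a solution of $\mathcal P\times W^\perp$.

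Apply lemma 4.1 to $\mathcal P\times W^\perp$ with norm bound $\gamma$ and tolerance $1/(9k'\gamma)$. We get a nonnegative vector within $1/\gamma$ of $\mathcal P$. Let $a$ consist of its first $2k'$ entries. Then $a$ is within $1/\gamma$ of some $a'\in\mathcal L''$, and $a_j+a_{\bar j}\ge1-3/\gamma$ for all $j$. In each pair, choose $j$ with $a_j\ge a_{\bar j}$ and select $\bar j$. As $\gamma\ge10$, we have $a'_j\ge\frac14$, while all entries of $a'$ are at least $-1/\gamma$.

Suppose that a complementary vector of $\mathcal L''$ is positive at a selected index $\bar j$. Then so is one of its conforming circuits $g$, which is also complementary. Proposition 2.2(b) gives

$$0=\sum_la'_lg_{\bar l}\ge g_{\bar j}\Big(\frac14-\frac{2k'\kappa}\gamma\Big)>0,$$

a contradiction. □

**Lemma 4.3:** *In each stage, the sets $C_r$ are disjoint and the order required in step 4(ii) exists.*

**Proof:** Let $r<r'$ be consecutive active indices. Some $r''$ strictly between them was active in an earlier stage. If $i\in C_r$, then $Z_i>\zeta_r\ge\Gamma\zeta_{r''}$. By (3.4) and (3.3), $X_i\le\Gamma\xi_{r''}\le\xi_{r'}$. Thus $X_i\in(\xi_r,\xi_{r'}]$, which proves disjointness.

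Group the pairs by the number of active thresholds $\xi_r$ that lie strictly below $X_i$. List the groups in increasing order, with the members of $C_r$ first in their group. The pairs before $C_r$ have $X_i\le\xi_r$. The pairs after it have $X_i>\xi_r$ and are not in $C_r$, so they have $Z_i\le\zeta_r$. □

Call a solution of $\mathcal F$ *admissible* if it satisfies the bounds of step 0. If $\mathcal F$ has a solution, proposition 2.4 shows that it has a basic one, and that every basic solution satisfies these bounds strictly.

**Lemma 4.4:** *If $w^*$ is an admissible solution, the algorithm does not fail and $w^*\le\beta$ holds throughout.*

**Proof:** Suppose that $w^*\le\beta$ at step 1. With these bounds, put $\lambda_j=\max\{w_l^*:\beta_l\le\beta_j\}$. Proposition 2.4(b) gives

$$|w_j^0|\le\gamma\lambda_j,\qquad\lambda_j\le\beta_j.\tag{4.1}$$

We show that during the iteration the current bounds satisfy

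$$w_j^*\le\beta_j,\qquad|w_j^0|\le\Omega\beta_j\qquad\text{for all }j.\tag{4.2}$$

*Step 2.* The definition of $t$ gives $\|w_C^0\|\le\Omega t$. Also $\|(w^*-w^0)_D\|\le(1+\gamma)t$. By proposition 2.4(a),

$$\mathrm{dist}\big(w_C^*,\ w_C^0+\mathcal L(D,C)\big)\le\gamma^2t.$$

If $t>0$, then (3.2), applied to $w_C^*/(\gamma^2t)$, shows that the selected entries of $w^*$ are at most $\Gamma t$. If $t=0$, then $w_C^0=0$ and (3.2) applies to every positive multiple of $w_C^*$, so the selected entries vanish. In both cases (4.2) is preserved.

*Step 3.* With the new names, $\|z^*\|\le\gamma^6t$ and $\|z^0\|\le\Omega t$. Proposition 2.4(b) gives $\|\hat z\|\le\gamma^7t/5$. Apply proposition 2.4(a) to $w^*-(\hat x,\hat z)$ and to $w^0-(\hat x,\hat z)$, taking the $z$-indices as $D$. Together with proposition 2.2(c), this yields

$$\mathrm{dist}(x^*,\mathcal X)\le\gamma^8t,\qquad\mathrm{dist}(x^0,\mathcal X)\le\gamma\Omega t,\qquad z^*,z^0\in\mathcal Z.\tag{4.3}$$

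*Step 4.* Fix an active $r$ and drop this subscript from $\xi,\zeta,C,D,U$. Recall that $\xi\ge\gamma^8t$ and $\zeta\ge f(\xi)$. Thus no obstacle has both $o_1>\xi$ and $o_2>\zeta$. For $i\in C$, the bounds on $x_i$ and $z_i$ already exceeded $\xi$ and $\zeta$ at step 1. It follows that

$$|x_i^0|\le\Omega\xi,\qquad|z_i^0|\le\Omega\zeta\qquad(i\in C).\tag{4.4}$$

By (4.2), the first inequality also holds on $D$ and the second on $U$. Hence, by (4.3), some point of $\mathcal X$ has norm at most $2\Omega\xi$ on $D\cup C$, and some point of $\mathcal Z$ has norm at most $\Omega\zeta$ on $U\cup C$. Proposition 2.4(b) gives

$$\|x_C^1\|\le\gamma\Omega\xi,\qquad\|z_C^1\|\le\gamma\Omega\zeta.$$

The input of Select is therefore well defined and has norm at most $\Omega$.

Choose $\tilde x\in\mathcal X$ within $\xi$ of $x^*$. Then $\|\tilde x_D\|\le2\xi$, and so $\|x_D^1\|\le2\gamma\xi/5$. Proposition 2.4(a), applied to $\tilde x-x^1$, gives

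$$\mathrm{dist}(x_C^*,\ x_C^1+V_r)\le\xi+\frac\gamma5\Big(2+\frac{2\gamma}5\Big)\xi\le\gamma^2\xi.$$

The same argument in the reverse order, with $V_r^\perp=V^\perp(U,C)$, gives

$$\mathrm{dist}(z_C^*,\ z_C^1+V_r^\perp)\le\gamma^2\zeta.$$

Now apply (3.2) to $\big(x_C^*/(\gamma^2\xi),\ z_C^*/(\gamma^2\zeta)\big)$. If a divisor is zero, the corresponding part of the input vanishes and that part of $w^*$ lies in $V_r$ or $V_r^\perp$. We then use arbitrarily large multiples of this part in place of the quotient. In all cases a selected $x_i^*$ is at most $\Gamma\xi$ and a selected $z_i^*$ is at most $\Gamma\zeta$. With (4.4), this preserves (4.2). □

We come to the key result. For a solution $w^*$, let $\rho(w^*)$ be the total length of the set

$$\Sigma=\bigcup_{j:\,w_j^*>0}\big[\log_\gamma w_j^*-21,\ \log_\gamma w_j^*\big].$$

A solution has at most $n$ positive entries, so $\rho(w^*)\le21n$.

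**Theorem 4.5:** *If $w^*$ is an admissible solution, algorithm 3.1 closes all pairs within $2\rho(w^*)+1\le42n+1$ iterations.*

**Proof:** Consider a pair that is open at the end of an iteration, with bounds $X,Z>0$. We first show that some obstacle satisfies

$$X\le\gamma^{20}o_1,\qquad Z\le\gamma^{20}o_2.\tag{4.5}$$

Since $\zeta_p=0$, relation (3.4) gives $X\le\Gamma\xi_p$. Let $r$ be the smallest index with $X\le\Gamma\xi_r$.

If $r=1$, then $X\le\Gamma^2\gamma^8t=\gamma^{20}t$, and $Z\le\Gamma t$ by step 2. An obstacle with both coordinates at least $t$ satisfies (4.5).

If $r>1$, then $Z\le\Gamma\zeta_{r-1}$ by (3.4). Let $\xi'$ be the element of $G$ that precedes $\xi_r$. The choice of $\xi_r$ implies $[f(\xi')]=\zeta_{r-1}>0$. So some obstacle has $o_1>\xi'$ and $[o_2]=\zeta_{r-1}$. For this obstacle, $\xi_r\le[o_1]\le\Gamma o_1$ and $\zeta_{r-1}\le\Gamma o_2$. This proves (4.5).

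For $s>0$, let $\phi(s)$ be the length of $\Sigma\cap(-\infty,\log_\gamma s]$. The function $\phi$ is nondecreasing and satisfies $\phi(\gamma s)\le\phi(s)+1$. Define the potential of an open pair as the sum of the values of $\phi$ at its two bounds. It lies in $[0,2\rho(w^*)]$.

The obstacle in (4.5) has positive coordinates. In some order they are $|w_j^0|/\Omega$ and $\beta_{\bar j}$, where $\beta$ denotes the bounds at step 1. By (4.1), $\lambda_j$ is a positive entry of $w^*$, and the pair $\{j,\bar j\}$ was open at step 1. Moreover $\gamma^{20}|w_j^0|/\Omega\le\gamma^{-21}\lambda_j$. The interval of length 21 ending at $\log_\gamma\lambda_j$ lies in $\Sigma$. Therefore

$$\phi(X)+\phi(Z)\le\phi(\gamma^{-21}\lambda_j)+\phi(\gamma^{20}\beta_{\bar j})\le\big(\phi(\beta_j)-21\big)+\big(\phi(\beta_{\bar j})+20\big).$$

Thus, as long as open pairs remain, their largest potential falls by at least one in each iteration. □

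**Corollary 4.6:** *One iteration requires $O(n^\omega\log n)$ operations and $O(\log n)$ core problems of dimension at most $3n$ and precision $O(\log\gamma)$.*

**Proof:** Steps 1 to 3 take $O(n^\omega)$ operations and one call to Select. Step 4 has $O(\log n)$ stages. In each stage, two echelon forms give $x^1$, $z^1$ and bases of all the $V_r$. By lemma 4.3, the calls to Select in a stage involve at most $n$ pairs in total. Their first core problems combine into one block diagonal problem, with the smallest $\varepsilon$ divided by $n$. The same holds for their second core problems. □

### 4.1. Solving the Core Problems

In this subsection we solve a core problem at the cost of about one matrix inversion per bit. The approach is that of Jiang, Kyng and Zöcklein [12]: rescale, smooth the complementarity condition, and apply coordinate mirror descent to a fixed point equation. We give a variant with a short proof, which samples by squared entries as in [3].

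**Proposition 4.7:** *Let $0<\pi\le\frac12$ and $K=\log_2(2k/\varepsilon)$. A core problem of dimension $k$ can be solved with probability at least $1-\pi$ in*
$$O\big(K\,(k^\omega+k^2\log^2(2k)\log(K/\pi))\big)$$
*operations.*

**Proof:** Let $w^*=(x^*,z^*)$ consist of the positive and negative parts of the solution of (3.1). It is a solution of $\mathcal F'=\{x-z=S(x+z)+h\}$, and $\|w^*\|_2\le\varepsilon^{-2}$. Since $\|S\|_2\le1-\varepsilon$, we have

$$q(w-w^*)\ge\tfrac\varepsilon4\|w-w^*\|_2^2\qquad(w\in\mathcal F').\tag{4.6}$$

We maintain a positive vector $d\in\mathbb R^k$, a point $w$ and a number $\sigma>0$ such that

$$E(d,w,\sigma):=\frac1\sigma\sum_i\Big(\frac{x_i^*}{d_i}+d_iz_i^*\Big)+\frac\varepsilon{4\sigma^2}\|w-w^*\|_2^2\le k.\tag{4.7}$$

This holds for $d=e$, $w=0$, $\sigma=2\varepsilon^{-2}$. Each phase halves $\sigma$. After $O(K)$ phases, $\sigma^2\le\varepsilon^3/(8k)$, and the vector $x-z$ obtained from $w$ answers the core problem.

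*The scaled equation.* Use the coordinates $a_i=x_i/(d_i\sigma)$ and $s_i=d_iz_i/\sigma$. In $O(k^\omega)$ operations, write $\mathcal F'$ in the form $a-s=S'(a+s)+h'$. By (4.7), $v^*=a^*-s^*$ has $\|v^*\|_1\le k$.

Let $\mu=2^{-24}$. For $v\in\mathbb R^k$, define $a,s>0$ by $a-s=v$ and $a_is_i=\mu$, and put $H=v-S'(a+s)-h'$. The point $(a-H/2,\ s+H/2)$ satisfies the scaled equation. Let $w(v)\in\mathcal F'$ be this point in the original coordinates, and set

$$F(v)=a^Ts^*+s^Ta^*+q(w(v)-w^*)/\sigma^2\ge0.$$

The last term equals $(a-a^*-H/2)^T(s-s^*+H/2)$. Expanding it gives

$$H^T(v-v^*)=2F(v)-2k\mu+\tfrac12\|H\|_2^2.\tag{4.8}$$

*One trial.* Let $\ell$ be the least positive integer with $2^\ell\ge2k\ell$, and put

$$\psi(u)=(1+u^2/\ell^2)^\ell,\qquad\eta=\frac\mu{4(\ell+1)},\qquad N=\frac k{8\eta^2}.$$

Differentiation gives $|\psi'|\le\psi$ and $0\le\psi''\le2\psi$. Hence

$$\psi(u+\delta)\le\psi(u)+\delta\psi'(u)+2\delta^2\psi(u)\qquad(|\delta|\le\tfrac12).\tag{4.9}$$

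Start from $u=0\in\mathbb R^k$, keep $v_i=\psi'(u_i)$, and perform $N$ steps. In each step put $M=k+\|H\|_2^2$ and draw $i$ with probability $(1+H_i^2)/M$. Give the current point the weight $\alpha=1/(1+H_i^2)$, and then subtract $\eta\alpha H_i$ from $u_i$. Only one coordinate of $v$ changes, so a step costs $O(k)$ operations. A bar will denote the weighted average over the $N$ steps.

For $|u_i|\ge\ell$ we have $\psi(u_i)\ge(2|u_i|/\ell)^\ell\ge2k|u_i|$. Thus $\psi(u_i)/2-v_i^*u_i\ge-\ell|v_i^*|$ for every value of $u_i$. Consequently

$$\Psi:=\sum_i\psi(u_i)-u^Tv^*+\ell k\ \ge\ \tfrac12\sum_i\psi(u_i).$$

By (4.9), the conditional expected change of $\Psi$ in one step is at most

$$-\frac\eta MH^T(v-v^*)+\frac{2\eta^2}M\sum_i\psi(u_i).$$

By (4.8), this is at most $-\theta+2\eta\mu+4\eta^2\Psi/k$, where

$$\theta=\frac\eta M\Big(2F+\tfrac12\|H\|_2^2\Big)\ge0.$$

Let $Y_\tau$ be the expectation of $\Psi$ after $\tau$ steps plus that of the sum of the first $\tau$ values of $\theta$. Then

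$$Y_0=(\ell+1)k=2\eta\mu N,\qquad Y_{\tau+1}\le(1+4\eta^2/k)Y_\tau+2\eta\mu.$$

Since $(1+4\eta^2/k)^N<2$, we get $Y_N\le8\eta\mu N$. The conditional expectation of $\alpha$ is $k/M$, so

$$\mathbb E\sum\alpha F\le4\mu kN,\qquad\mathbb E\sum(1-\alpha)\le16\mu N.$$

By Markov's inequality, with probability at least $0.9$ we have both $\sum\alpha F\le80\mu kN$ and $\sum\alpha\ge N/2$. Call the trial *good* in this case. Then $\bar F\le160\mu k$.

The trial returns $d_i'=d_i\bar a_i/\sqrt\mu$ and $w'=\overline{w(v)}$. The Cauchy-Schwarz inequality gives $\bar a_i\bar s_i\ge\mu$. Together with (4.6) and convexity, this shows that a good trial has

$$E(d',w',\sigma)\le\bar F/\sqrt\mu\le k/16.$$

*One phase.* Run an odd number $J=O(\log(K/\pi))$ of independent trials, and take the coordinatewise median of their outputs. By Hoeffding's inequality and a union bound, with probability at least $1-\pi$ every phase has at least $3J/4$ good trials.

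The function $E(\cdot,\cdot,\sigma)$ is a sum of nonnegative convex functions of single coordinates. For each summand, at least half of the trials give a value no smaller than its value at the median. At least $J/4$ of those trials are good. Summing, the value of $E$ at the median is at most $4/J$ times its total over the good trials, hence at most $k/4$. Halving $\sigma$ multiplies $E$ by at most 4, so (4.7) is preserved.

A phase costs $O(k^\omega+JNk)$ operations, and $N=O(k\log^2(2k))$. This gives the stated count. □

## 5. Initialization and Termination of the Algorithm

Algorithm 3.1 starts from any point of $\mathcal F$, so no artificial problem is needed. It ends by identifying a zero variable in each pair. To obtain the remaining variables we must find a nonnegative point in an affine set, and a second run of the algorithm does this.

Let $\mathcal P$ be a translate of $V\subseteq\mathbb R^n$, with $\kappa(V)\le\kappa$, that contains a nonnegative point. For a positive vector $d$, consider

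$$\min\{d^Tv:v\in\mathcal P,\ v\ge0\}.\tag{5.1}$$

Its optimal primal-dual pairs are the solutions of $\mathcal P\times(d+V^\perp)$.

**Lemma 5.1:** *Suppose that (5.1) has a unique optimum $v^*$. Then $v^*$ can be found by one run of algorithm 3.1 and $O(n^\omega)$ further operations.*

**Proof:** Run the algorithm on $\mathcal P\times(d+V^\perp)$. An LP problem with an optimum has a strictly complementary optimal pair [16]. Mixing such a pair, with a small positive weight, into a basic solution gives an admissible strictly complementary solution $(v^*,s^*)$.

By lemma 4.4, the bounds on its positive entries remain positive. At termination every pair has a zero bound. Hence the bound on $v_i$ is zero exactly when $v_i^*=0$. The unique optimum is a vertex, so it is the only point of $\mathcal P$ with these zeros. □

**Lemma 5.2:** *The optimum of (5.1) is unique if $d_i=\gamma^{-i}$. It is unique with probability at least $0.99$ if the $d_i$ are independent and uniform in $\{1,\dots,100n\}$.*

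**Proof:** The difference of two optima is a sum of conforming circuits. Each is a feasible direction at one of the optima, so each has cost zero. If $d_i=\gamma^{-i}$, the first nonzero term of $d^Tg$ dominates the others for every circuit $g$, and this is impossible.

The second statement is the usual isolation argument. If the optimum is not unique, compare an optimal vertex with another optimum. For some $i$, the vertex has $v_i=0$ and the other optimum has $v_i>0$. With the other costs fixed, this can happen for at most one value of $d_i$, since at any smaller value no point with $v_i=0$ is optimal. A union bound over $i$ completes the proof. □

We can now prove the main result. To *solve* $(P)$ means to find an optimal $x$ with its multipliers, or to determine whether $(P)$ is infeasible or unbounded.

**Theorem 5.3:** *Let the data of $(P)$ be real, with $Q$ symmetric positive semidefinite and $A$ of full row rank. Let $\kappa\ge\kappa(\mathcal L)$ be given.*

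*(a) A deterministic algorithm solves $(P)$ using $O(n^{\omega+1}\log n)$ operations and the answers to $O(n\log n)$ core problems of dimension at most $3n$ and precision $O(\log(n\kappa))$.*

*(b) A randomized algorithm solves $(P)$ with probability at least $0.9$ in $\tilde O(n^{\omega+1}\log(n\kappa))$ operations.*

*(c) If the data are integral and $L_0$ and $L$ are given, a randomized algorithm solves $(P)$ with probability at least $0.9$ in $\tilde O(n^\omega\min\{L,nL_0\})$ operations.*

*Any point returned as optimal is indeed optimal.*

**Proof:** Limit every run of algorithm 3.1 to $42n+1$ iterations. First run it on the set $\mathcal F$ of (2.1). If it closes all pairs, let $D$ contain one index with zero bound from each pair, and let $C$ be the complement of $D$. Put

$$\mathcal P=\{w_C:w\in\mathcal F,\ w_D=0\}.$$

If this set is nonempty, it is a translate of a minor of $\mathcal L$, and each of its nonnegative points gives a solution of $\mathcal F$. Look for such a point by lemma 5.1 with $d_i=\gamma^{-i}$. Recover $y$ from (2.1) and check the Kuhn-Tucker conditions.

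If $(P)$ has an optimum, all these steps succeed, by theorem 4.5 and lemmas 4.4, 5.1 and 5.2. So if some step fails, $(P)$ is infeasible or unbounded. In that case apply the same procedure to $\mathcal P=\{x:Ax=b\}$, whose direction space is also a minor of $\mathcal L$. Report unboundedness if a nonnegative point is found, and infeasibility otherwise.

There are at most three runs, so corollary 4.6 gives (a). For (b), answer each core problem by proposition 4.7, with $\pi$ of order $1/(n\log n)$ and small enough that the total error probability is at most $0.01$.

For (c), take $\kappa=\Delta$, so that $\log\gamma=\Theta(L_0)$, and use the random costs of lemma 5.2. This adds at most $0.02$ to the error probability. We claim that in each run the posit, nonzero entries of every basic solution lie between $2^{-O(L)}$ and $2^{O(L)}$.

For basic points of $\mathcal F$ and of the two sets $\mathcal P$, this is Cramer's rule for the matrix (2.2) or for $A$. By (2.3), a nonzero entry $s_j$ of a basic point of $d+V^\perp$ equals $d^Tg$ for a circuit $g$ of $V$ with $g_j=1$. This circuit is proportional to an integer vector of norm at most $\Delta$. Hence $1/\Delta\le|s_j|\le100n^2\Delta$, which proves the claim.

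A basic solution is admissible, and by the claim it has $\rho=O(L/L_0)$. By theorem 4.5 we may therefore limit each run to $O(\min\{n,L/L_0\})$ iterations. Each iteration costs $\tilde O(n^\omega L_0)$ operations, and (c) follows. □

## 6. Remarks

(1) The symmetry of $Q$ was used only in proposition 2.1. The bounds in theorem 5.3(a) and (b) therefore also hold for finding a solution of a linear complementarity problem with a positive semidefinite matrix, or deciding that none exists. In that case $\kappa$ bounds the imbalance of the graph of the matrix.

(2) Theorem 4.5 is sharper than the bound $O(n)$ taken from it. If the positive entries of one admissible solution lie in $\nu\ge1$ intervals of the form $[s,\gamma s]$, then all pairs are closed after $O(\nu)$ iterations, however far apart these intervals are.

(3) The bound of theorem 5.3(c) never exceeds $n^\omega L$ by more than logarithmic factors. It is polynomially smaller when $L$ exceeds $nL_0$ by a polynomial factor. Like the bound of [15], it counts operations on exact numbers. We make no claim about the bit lengths of intermediate values.
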